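# THE LARGEST BARRIER UPDATE OF THE INFEASIBLE FULL NEWTON-STEP METHOD: SIGN PATTERNS AND CONDITION NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infeasible full Newton-step interior-point method of Lešaja, Drummer and Miletić solves monotone Linear Complementarity Problems (LCP) with a fixed barrier update $\theta$ of order $1/n$. Keeping their starting point and proximity threshold, we find the largest worst-case order of $\theta$ for several classes of matrices. For symmetric positive-semidefinite matrices with a connected sign pattern, prescribed up to signature similarity, only two orders occur. The order is $1/\sqrt n$ if every cycle of the pattern has an even number of positive entries, and $1/n$ otherwise. It is also $1/\sqrt n$ for matrices, symmetric or not, whose comparison matrix is positive semidefinite. For symmetric positive-definite matrices with condition number at most $K$, where $K$ exceeds an absolute constant, it is $1/\min\{n,\sqrt n\,K^{1/4}\}$. In each case we construct problems on which an update of larger order makes the method fail.

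## 1. INTRODUCTION

For $M\in R^{n\times n}$ and $q\in R^n$, the Linear Complementarity Problem (LCP) asks for vectors $x,s$ with

$$s=Mx+q,\qquad xs=0,\qquad (x,s)\ge 0. \tag{1.1}$$

Products, quotients and absolute values of vectors are taken component-wise, and $e$ is the all-one vector. The problem is *monotone* if $M$ is positive semidefinite, that is, $u^TMu\ge0$ for all $u$. Symmetry is assumed only where stated. For symmetric $M$, (1.1) describes the minimizers of a convex quadratic function on the nonnegative orthant.

Roos [10] introduced an infeasible Interior-Point Method (IPM) for Linear Optimization (LO) that takes only full Newton-steps. Each iteration reduces the residual and the barrier parameter by a fixed factor $1-\theta$, with $\theta$ of order $1/n$. Lešaja, Drummer and Miletić [6] extended it to monotone LCP with $\theta=1/(12n)$; see also [8]. Later versions remove the centering steps or treat wider classes of matrices, but their iteration bounds remain linear in $n$ [7, 11, 12].

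Roos conjectured an estimate that would permit $\theta$ of order $1/\sqrt n$. Gu and Roos [3] refuted it with an LO example. That example concerns a quantity in the analysis, and it leaves open what happens for the structured matrices that are central to the theory and applications of LCP [2].

Other algorithms do have better bounds. A homogeneous embedding gives order $\sqrt n$ for every monotone LCP [14]. For symmetric M-matrices, Vladu [13] obtains order $n^{1/3}$, up to logarithms, with adaptive steps. Our question is how far the fixed update in [6] can be raised when nothing else is changed.

We need three definitions.

* The *comparison matrix* $\langle M\rangle$ has diagonal entries $M_{ii}$ and off-diagonal entries $-|M_{ij}|$.
* The *graph* of a symmetric matrix has an edge $\{i,j\}$ for each nonzero entry with $i\ne j$. A cycle is *frustrated* if an odd number of its edges carry positive entries.
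* Symmetric matrices $M$ and $A$ have the same *type* if, for some diagonal $D$ with diagonal entries $\pm1$, the off-diagonal entries of $DMD$ and $A$ agree in sign. Matrices of one type have the same graph and the same frustrated cycles.

The table gives the exact order of the largest fixed update that works for a whole class.

| Class of matrices | Order of $\theta$ |
|---|---|
| Symmetric positive semidefinite, of a given connected type with no frustrated cycle | $1/\sqrt n$ |
| Symmetric positive semidefinite, of a given connected type with a frustrated cycle | $1/n$ |
| $\langle M\rangle$ positive semidefinite | $1/\sqrt n$ |
| Symmetric positive definite, condition number at most $K$ (for $K$ above an absolute constant) | $1/\min\{n,\sqrt n\,K^{1/4}\}$ |

Thus the order sought by Roos is valid for all monotone Z-matrices and all symmetric positive-semidefinite tridiagonal matrices. Allowing the single additional pair $M_{13}=M_{31}$ in the latter class brings the worst case back to $1/n$.

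The starting point in [6] must dominate $Me$ and $q$ as well as a solution. These additional conditions are presented there as a convenience. We show that they affect the order: without them, even symmetric tridiagonal matrices require $\theta=O(1/n)$.

Section 2 recalls the method. Section 3 proves the iteration bounds and then constructs the matching examples. Section 4 states what remains open.

## 2. THE INFEASIBLE FULL NEWTON-STEP IPM

As in [6], we assume that (1.1) has a solution $(x^*,s^*)$ with

$$\|x^*\|_\infty\le\rho_p,\qquad \|s^*\|_\infty\le\rho_d, \tag{2.1}$$

and that

$$\rho_p\|Me\|_\infty\le\rho_d,\qquad \|q\|_\infty\le\rho_d. \tag{2.2}$$

The method starts from $x^0=\rho_pe$, $s^0=\rho_de$ and $\mu_0=\rho_p\rho_d$, with residual $r^0=s^0-Mx^0-q$. Its iterates satisfy $s-Mx-q=\nu r^0$, where $\nu=\mu/\mu_0$. Proximity to the $\mu$-center is measured by

$$\delta(x,s,\mu)=\tfrac12\|v-v^{-1}\|,\qquad v=\sqrt{xs/\mu}.$$

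**Feasibility step**

The method solves

$$M\Delta x-\Delta s=\theta\nu r^0,\qquad s\Delta x+x\Delta s=(1-\theta)\mu e-xs \tag{2.3}$$

and moves to $(x^f,s^f)=(x+\Delta x,s+\Delta s)$.

**Centering steps**

A centering step is the full step given by (2.3) with $\theta=0$. Such steps are repeated until $\delta\le\tau$. Throughout, $\tau=1/4$, as in [6].

```
Input: accuracy ε > 0, barrier update θ in (0,1), bounds ρp, ρd
begin
   x := ρp e;  s := ρd e;  μ := ρp ρd;  ν := 1
   while max{nμ, ν‖r⁰‖} > ε
      take a feasibility step
      μ := (1−θ)μ;  ν := (1−θ)ν
      while δ(x,s,μ) > 1/4
         take a centering step
      endwhile
   endwhile
end
```

*Figure 1: The algorithm of [6]*

We call $\theta$ *safe* for $M$ if the algorithm terminates and generates only strictly positive points, for all $\varepsilon>0$ and all $q,\rho_p,\rho_d$ satisfying (2.1) and (2.2). For a class $\mathcal C$ of $n\times n$ matrices, let

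$$\theta^*(\mathcal C)=\sup\{\theta\in(0,1):\ \theta\text{ is safe for every }M\in\mathcal C\}.$$

Put $\Lambda=\log(\max\{n\mu_0,\|r^0\|\}/\varepsilon)$. When $\Lambda>0$, a successful run has exactly $\lceil\Lambda/|\log(1-\theta)|\rceil$ outer iterations. Hence $\theta^*$ determines the best iteration bound available with a fixed update.

## 3. ANALYSIS AND LIMITS OF THE BARRIER UPDATE

**Estimates at an iterate**

Let $(x,s)>0$ be an iterate with $\delta\le1/4$. Then $|v_i-v_i^{-1}|\le1/2$, so

$$\tfrac35\le v_i^2\le\tfrac53,\qquad \|v^2-e\|\le\tfrac23. \tag{3.1}$$

The second equation of (2.3) reads $sx^f+xs^f=(1-\theta)\mu e+xs$. By (3.1),

$$(x^f,s^f)\ge0\quad\Longrightarrow\quad x^f\le\tfrac83x,\quad s^f\le\tfrac83s. \tag{3.2}$$

Dividing $x$ by $\rho_p$ and $s$ by $\rho_d$ replaces $M$ by a positive multiple, which preserves all our classes. Until Theorem 3.4 we therefore take $\rho_p=\rho_d=1$, so that $\mu=\nu$.

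We use the reference point that is standard for infeasible IPMs (see, e.g., [9]):

$$\bar x=(1-\nu)x^*+\nu e,\qquad \bar s=(1-\nu)s^*+\nu e,\qquad u=x-\bar x.$$

Then $Mu=s-\bar s$. All components of $\bar x$ and $\bar s$ lie in $[\nu,1]$, and $\bar x\bar s\le\nu e$. Expanding $u^TMu\ge0$ gives

$$x^T\bar s+\bar x^Ts\le x^Ts+\bar x^T\bar s\le\tfrac83n\nu,\qquad\text{hence}\qquad \|x\|_1+\|s\|_1\le\tfrac83n. \tag{3.3}$$

This uses only (2.1). Condition (2.2) adds $\|r^0\|_\infty\le3$.

**Feasibility step**

Let $E=\mathrm{diag}(s/x)$ and $\|h\|_E^2=h^TEh$. For any positive-semidefinite $A$, multiplying $(A+E)h=g$ by $h^T$ shows that

$$\|(A+E)^{-1}g\|_E\le\|g\|_{E^{-1}}. \tag{3.4}$$

The residual enters the step through the vectors

$$y=\nu(M+E)^{-1}r^0,\qquad d=\frac{vy}{x},\qquad\text{for which}\qquad \|d\|^2=\frac{\|y\|_E^2}{\nu}.$$

**Lemma 3.1** Let $M$ be monotone and $\beta\ge\sqrt n$. Suppose that $\|d\|\le19\beta$ at every iterate with $\delta\le1/4$. Then every $\theta\le1/(120\beta)$ is safe, and no centering step is taken.

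*Proof:* Put $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. By linearity,

$$(d_x,d_s)=(d_x',d_s')+\theta(d,-d),$$

where $(d_x',d_s')$ is the scaled solution of (2.3) with $r^0$ replaced by $0$. We have $d_x'+d_s'=(1-\theta)v^{-1}-v$, and monotonicity gives $(d_x')^Td_s'\ge0$. Therefore

$$\|(d_x,d_s)\|\le\tfrac12+\theta\sqrt{5n/3}+19\sqrt2\,\theta\beta\le\tfrac34.$$

It follows that $\omega=d_xd_s/(1-\theta)$ satisfies $\|\omega\|\le1/3$. For $0\le\alpha\le1$,

$$(x+\alpha\Delta x)(s+\alpha\Delta s)=(1-\alpha)xs+\alpha(1-\theta)\mu(e+\alpha\omega)>0.$$

By continuity, $(x^f,s^f)>0$. Finally,

$$4\delta(x^f,s^f,(1-\theta)\mu)^2=\sum_i\frac{\omega_i^2}{1+\omega_i}\le\frac16<\frac14.$$

The initial proximity is $0$, so induction completes the proof. Q.E.D.

For every monotone $M$, (3.1), (3.3) and (3.4) give

$$\|d\|\le\|xr^0/v\|\le\sqrt{15}\,\|x\|_1\le11n. \tag{3.5}$$

A few components of $x$ may be of order $n$. The next two lemmas show that the structure of $M$ can prevent such components from producing a large step.

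The first lemma uses two classical ideas: the discrete form of Kato's inequality [5], and the fact that the maximum of two subsolutions for a Z-matrix is again a subsolution.

**Lemma 3.2** If $\langle M\rangle$ is positive semidefinite, then $M$ is monotone and $\|d\|\le19\sqrt n$.

*Proof:* Write $C=\langle M\rangle$. For every vector $h$, with the convention $\mathrm{sign}(0)=1$,

$$C|h|\le\mathrm{sign}(h)\,(Mh). \tag{3.6}$$

In particular $h^TMh\ge|h|^TC|h|\ge0$.

The matrix $C+E$ is positive definite with nonpositive off-diagonal entries. Hence $R=(C+E)^{-1}$ is entrywise nonnegative [1]. Applying (3.6) to $y$ gives $(C+E)|y|\le3\nu e\le3\bar s$, so

$$|y|\le3R\bar s. \tag{3.7}$$

Next apply (3.6) to $u$. If $u_i\ge0$, the right-hand side is $s_i-\bar s_i$. If $u_i<0$, it is $\bar s_i-s_i$, and in this case

$$\bar s_i\le\nu/\bar x_i\le\nu/x_i\le\tfrac53s_i.$$

With $g=\frac73s$, both cases give

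$$C|u|\le g-\bar s. \tag{3.8}$$

Let $z=RE|u|$. Then $(C+E)(z-|u|)=-C|u|\ge\bar s-g$. Writing $h_+$ for the positive part of $h$, we obtain

$$R\bar s\le(z-|u|)_++Rg. \tag{3.9}$$

To estimate the first term, put $\phi=\max\{z,|u|\}$ and $J=\{i:z_i>|u_i|\}$. Since the off-diagonal entries of $C$ are nonpositive,

$$(C\phi)_i\le(Cz)_i=-E_{ii}(z_i-|u_i|)\quad(i\in J),$$

$$(C\phi)_i\le(C|u|)_i\le g_i\quad(i\notin J).$$

Multiplying by $\phi_i\ge0$ and summing gives

$$0\le\phi^TC\phi\le-\sum_{i\in J}E_{ii}z_i(z_i-|u_i|)+g^T|u|.$$

By (3.1) and (3.3), it follows that

$$\|(z-|u|)_+\|_E^2\le g^T|u|\le\tfrac73(x^Ts+\bar x^Ts)\le\tfrac{91}{9}n\nu.$$

For the second term, (3.4) gives $\|Rg\|_E\le\frac73\sqrt{x^Ts}\le\frac73\sqrt{5n\nu/3}$. Substituting both estimates into (3.9) and (3.7) yields

$$\|d\|\le\left(\sqrt{91}+7\sqrt{5/3}\right)\sqrt n<19\sqrt n.$$

Q.E.D.

**Lemma 3.3** If $M$ is symmetric with eigenvalues in $[\lambda,K\lambda]$, $\lambda>0$, then $\|d\|\le19\sqrt n\,K^{1/4}$.

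*Proof:* From $y^T(E+\lambda I)y\le\nu y^Tr^0$ and the Cauchy–Schwarz inequality,

$$\|d\|^2\le9\sum_i\frac{\nu}{E_{ii}+\lambda}.$$

Here $E_{ii}\ge3\nu/(5x_i^2)$. Let $B=\{i:x_i>4\}$. A term with $i\notin B$ is at most $80/3$. A term with $i\in B$ is at most

$$\frac{\nu}{2\sqrt{E_{ii}\lambda}}\le\frac23x_i\sqrt{\nu/\lambda}.$$

For $i\in B$ we have $u_i\ge3x_i/4$ and $\bar s_i-s_i\ge7\nu/12$. Write $u=u'+u''$, with $u'$ supported on $B$ and $u''$ on its complement. Then $\|u''\|_\infty\le4$, and completing the square gives

$$\frac{7\nu}{16}\sum_{i\in B}x_i\le-(u')^TM(u'+u'')\le\frac14(u'')^TMu''\le4K\lambda n.$$

The sum $\sum_Bx_i$ is also at most $8n/3$. The geometric mean of the two bounds gives $\sum_Bx_i\le5n\sqrt{K\lambda/\nu}$. Consequently,

$$\|d\|^2\le240n+30n\sqrt K\le19^2n\sqrt K.$$

Q.E.D.

Combining (3.5) with these lemmas gives the iteration bounds.

**Theorem 3.4** Assume (2.1) and (2.2). Let

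* $\beta=n$ if $M$ is monotone;
* $\beta=\sqrt n$ if $\langle M\rangle$ is positive semidefinite;
* $\beta=\sqrt n\,K^{1/4}$ if $M$ is symmetric positive definite with condition number at most $K$.

In each case every $\theta\le1/(120\beta)$ is safe. With $\theta=1/(120\beta)$ and $\Lambda>0$, the algorithm stops after at most $\lceil120\beta\Lambda\rceil$ Newton-steps.

The second case includes all monotone Z-matrices. It also includes all matrices with nonnegative diagonal that are diagonally dominant by both rows and columns.

**A necessary condition for safety**

A lower bound must account for the fact that iterates are only approximately centered. The following lemma reduces a safe run to one step from an unspecified point with $\delta\le1/4$. Our examples will rule out all such points.

**Lemma 3.5** Let $\theta$ be safe for a monotone matrix $M$. Let $x^*\in[0,1]^n$ and $c\ge0$ satisfy $x^*c=0$. Then there are $x,s>0$ and $\Delta x,\Delta s$ such that

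$$s=e+c+M(x-x^*),\qquad \Delta s=M\Delta x-\theta e, \tag{3.10}$$

and

$$\begin{gathered}\delta(x,s,1)\le\tfrac14,\qquad \|x\|_1\le\tfrac83n,\\ s\Delta x+x\Delta s=(1-\theta)e-xs,\qquad (x+\Delta x,s+\Delta s)\ge0.\end{gathered} \tag{3.11}$$

*Proof:* Take $q=c-Mx^*$, so that $(x^*,c)$ solves (1.1). Run the algorithm with $\rho_p=1$, $\rho_d=(1-\theta)^{-k}$ and $\varepsilon<n$. Conditions (2.1) and (2.2) hold for all large integers $k$.

After $k$ iterations we have $\mu=1$ and $\nu=1/\rho_d$. The current iterate and the next feasibility step satisfy (3.11). They also satisfy (3.10) with $e$ replaced by

$$\nu r^0=e-\nu(Me+q),$$

which tends to $e$ as $k\to\infty$.

The vectors $x$ are bounded, hence so are the vectors $s$. The steps are bounded by (3.2). Pass to a convergent subsequence. The limits of $x$ and $s$ are positive because $xs\ge\frac35e$. Q.E.D.

We also need to let the matrix become large outside a subspace. Say that symmetric positive-semidefinite matrices $M_j$ have *limit kernel* $N$ if:

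1. whenever $u_j$ and $u_j^TM_ju_j$ are bounded, all limit points of $u_j$ lie in $N$;
2. every $w\in N$ is a limit of vectors $w_j$ with $M_jw_j\to0$.

**Corollary 3.6** Suppose that $\theta$ is safe for all $M_j$, and that their limit kernel $N$ contains a positive vector. For $x^*,c$ as in Lemma 3.5, system (3.11) has a solution with $x,s>0$ and

$$x-x^*,\ \Delta x\in N,\qquad s-e-c,\ \Delta s+\theta e\in N^\perp. \tag{3.12}$$

*Proof:* Apply Lemma 3.5 to each $M_j$. The vectors $x$ and $\Delta x$ are bounded uniformly in $j$. For $w_j$ as in property 2, symmetry and (3.10) give

$$w_j^T(s-e-c)\to0,\qquad w_j^T(\Delta s+\theta e)\to0.$$

Choosing $w>0$ shows that $s$ is bounded, and then so is $\Delta s$. By (3.10), the quadratic form of $M_j$ is bounded at $x-x^*$ and at $\Delta x$. Pass to a convergent subsequence and use property 1. Q.E.D.

**Sign patterns**

The Laplacian of a graph is the symmetric matrix of the form $\sum(u_i-u_l)^2$, summed over the edges $\{i,l\}$. Laplacians provide the first example.

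**Lemma 3.7** Let $L$ be the Laplacian of a connected graph on $n\ge4$ vertices. If $\theta$ is safe for all positive multiples of $L$, then $\theta\le40/\sqrt n$.

*Proof:* The matrices $jL$ have limit kernel $\mathrm{span}\{e\}$. Put $m=n-1$ and apply Corollary 3.6 with

$$x^*=(0,\tfrac12,\dots,\tfrac12),\qquad c=(n-2,0,\dots,0).$$

We obtain

$$x=x^*+te,\qquad \Delta x=he,\qquad e^Ts=2m,\qquad e^T\Delta s=-\theta n,$$

where $t>0$ and $h\ge-t$.

Let $\eta=\sum_{i>1}(v_i^2-1)$. By (3.1), $|\eta|\le\frac23\sqrt m$. The equation $e^Ts=2m$ becomes

$$2mt^2-\eta t=v_1^2(\tfrac12+t).$$

For $T=t\sqrt m$, this implies $2T^2+\frac23T\ge\frac3{10}$ and $2T^2\le\frac56+\frac73T$. Hence $\frac14\le T\le\frac32$.

Let $\Gamma=\|x^{-1}\|$. Since $\Gamma^2\le t^{-2}+4m$, we get $\Gamma^2\le20m$ and $t\Gamma^2\le10\sqrt m$. Divide the Newton equation in (3.11) by $x$ and sum its components:

$$\theta(n-2)=(1-\theta)\sum_i\frac{1-v_i^2}{x_i}-h\sum_i\frac{v_i^2}{x_i^2}\le\tfrac23\Gamma+\tfrac53t\Gamma^2\le20\sqrt m.$$

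The result follows from $n-2\ge n/2$. Q.E.D.

For a symmetric matrix $A$, let $\mathcal S(A)$ be the class of symmetric positive-semidefinite matrices of the same type as $A$.

The next construction makes two components of $x$ of order $n$. Concentration of this kind also underlies [3]. A frustrated cycle supplies, in addition, a direction in which these two components move against each other while all others stay fixed.

**Lemma 3.8** Suppose that the graph of $A$ is connected and has a frustrated cycle. If $\theta$ is safe for every matrix in $\mathcal S(A)$, then $\theta\le180/n$.

*Proof:* Choose a connected spanning subgraph whose only cycle is a frustrated one, of length $p\ge3$. Deleting the edges of this cycle leaves $p$ trees, one at each cycle vertex. By averaging, there are two consecutive cycle vertices whose trees together have at most $2n/p\le2n/3$ vertices. Call these vertices $1$ and $2$.

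The vertices outside these two trees form a tree $T$ in the subgraph, with $m\ge n/3$ vertices. Let $a,b\in T$ be the other cycle neighbors of $1$ and $2$, respectively. They coincide if $p=3$.

Without the edge $\{1,2\}$, the subgraph is a spanning tree. Replacing $A$ by a suitable $DAD$, we can make all edges of this spanning tree negative. Then $A_{12}>0$, because the cycle is frustrated. Fix a symmetric positive-definite matrix $B$ with the off-diagonal signs of $A$.

Let $L$ be the Laplacian of $T$, extended by zeros. Let $Q$ be the symmetric matrix with

$$u^TQu=(u_1+2u_2)^2-2mu_1u_a-4mu_2u_b+m^2u_a^2.$$

On $\ker L$ we have $u_a=u_b$, so there the form equals $\ell(u)^2$, where $\ell(u)=u_1+2u_2-mu_a$. Define

$$M_j=jQ+j^4L+j^{-1}B,\qquad N=\{u\in\ker L:\ \ell(u)=0\}.$$

Each $M_j$ has the off-diagonal signs of $A$, and $N$ contains a positive vector.

We check that $N$ is the limit kernel. Write $u=u'+u''$ with $u'\in\ker L$ and $u''\perp\ker L$. There are $\gamma,\kappa>0$, independent of $j$, such that

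$$u^TM_ju\ge j\ell(u')^2-\kappa j\|u\|\|u''\|+\gamma j^4\|u''\|^2+\gamma j^{-1}\|u\|^2.$$

Moreover,

$$\kappa j\|u\|\|u''\|\le\gamma j^{-1}\|u\|^2+\frac{\kappa^2j^3}{4\gamma}\|u''\|^2.$$

For large $j$ we therefore have

$$u^TM_ju\ge j\ell(u')^2+\tfrac12\gamma j^4\|u''\|^2.$$

This proves $M_j\in\mathcal S(A)$ and property 1. If $w\in N$, then $Qw\perp\ker L$, so $Qw=Lh$ for some $h$. The vectors $w_j=w-j^{-3}h$ satisfy $M_jw_j=O(1/j)$, which proves property 2.

Apply Corollary 3.6 with $x^*=0$ and $c=e_2$, where $e_i$ denotes a unit vector. Since $x\in N$, it has a common value $t$ on $T$, and $x_1+2x_2=mt$. Let $e_T$ be the indicator vector of $T$. Both $me_1+e_T$ and $2e_1-e_2$ lie in $N$, so (3.12) gives

$$ms_1+\sum_{i\in T}s_i=2m,\qquad s_2=2s_1,\qquad \Delta s_2=\theta+2\Delta s_1.$$

The first equation and (3.1) imply $t\ge3/10$. The second gives

$$mts_1=x_1s_1+x_2s_2\le\tfrac{10}3,$$

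so $s_1\le100/(9m)$. The last two equations, nonnegativity and (3.2) now yield

$$\theta\le\theta+2(s_1+\Delta s_1)=s_2+\Delta s_2\le\tfrac{16}3s_1<\frac{60}m\le\frac{180}n.$$

Q.E.D.

We can now classify all connected types.

**Theorem 3.9** Let $A$ be symmetric, with a connected graph on $n\ge4$ vertices.

1. If $A$ has no frustrated cycle, then
$$\frac1{120\sqrt n}\le\theta^*(\mathcal S(A))\le\frac{40}{\sqrt n}.$$
2. If $A$ has a frustrated cycle, then
$$\frac1{120n}\le\theta^*(\mathcal S(A))\le\frac{180}n.$$

The bounds in part 1 also hold for the class of all $M$ with $\langle M\rangle$ positive semidefinite.

*Proof:* Part 2 and the last assertion follow from Theorem 3.4 and Lemmas 3.7 and 3.8.

For part 1, let $M\in\mathcal S(A)$. Choose $D$ so that $DMD$ is negative on the edges of a spanning tree. Any remaining positive edge would close a frustrated cycle, so there is none. This is the argument behind Harary's balance theorem [4]. Thus $\langle M\rangle=DMD$ is positive semidefinite, and Theorem 3.4 applies.

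The same argument shows that $\mathcal S(A)$ contains all positive multiples of the Laplacian of the graph. Lemma 3.7 gives the upper bound. Q.E.D.

Every graph with a cycle admits signs that make this cycle frustrated. This gives the following consequence.

**Corollary 3.10** For symmetric positive-semidefinite matrices with a given connected graph on $n\ge4$ vertices, $\theta^*$ has order $1/\sqrt n$ if the graph is a tree, and order $1/n$ otherwise.

**Condition number**

Let $\mathcal P(n,K)$ be the class of symmetric positive-definite $n\times n$ matrices with condition number at most $K$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O$ below hide only absolute constants.

**Theorem 3.11** There is an absolute constant $K_0$ such that, for all $n$ and all $K\ge K_0$,

$$\theta^*(\mathcal P(n,K))\asymp\frac1{\min\{n,\sqrt n\,K^{1/4}\}}.$$

*Proof:* The lower bound is Theorem 3.4. The upper bound is trivial if $n^2<K_0$. Since the classes increase with $K$, it remains to treat $K_0\le K\le n^2$.

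Let $k=\lceil n/\sqrt K\rceil$ and $m=n-2k-1$. For large $K_0$ we have $m\ge n/2$. Put

$$\varphi=4+\frac2{\sqrt k},\qquad X=\frac m{16(2+2k+\varphi k)},\qquad V=X\sqrt k.$$

Then $X\asymp\sqrt K$, $X\le\sqrt K/96$, $kX\asymp n$ and $V\asymp\sqrt n\,K^{1/4}$. We take $K_0$ large enough that $X\ge12$.

Split the indices into four blocks and define three vectors that are constant on each block.

| Block size | $1$ | $k$ | $k$ | $m$ |
|---|---|---|---|---|
| $w$ | $\sqrt k$ | $2$ | $-1$ | $0$ |
| $z$ | $X$ | $X$ | $X$ | $1/4$ |
| $f$ | $-2$ | $-2$ | $-\varphi$ | $1/4$ |

The choices of $\varphi$ and $X$ give $f^Tw=f^Tz=0$. Let $\Pi$ be the orthogonal projector onto $\{w,z\}^\perp$, and set

$$M=X^{-2}I+\Pi.$$

Its condition number is $1+X^2\le K$.

Let $\hat x=z+f>0$. Since $M\hat x=X^{-2}\hat x+f$, the vector $c=\hat x^{-1}-e-M\hat x$ is positive on each block. Suppose that $\theta$ is safe for $M$, and apply Lemma 3.5 with this $c$ and $x^*=0$.

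We first locate the resulting point. By (3.10), $s-\hat x^{-1}=M(x-\hat x)$. With $t_i=x_i/(v_i\hat x_i)$, monotonicity gives

$$\sum_iv_i(t_i+t_i^{-1}-2)\le\|v-e\|^2\le\tfrac14.$$

Hence $1/2\le t_i\le2$ and $x_i\asymp\hat x_i$. The diagonal entries of $E=\mathrm{diag}(s/x)$ therefore have order $X^{-2}$ on the first three blocks and order $1$ on the last.

By (3.10) and (3.11), $\Delta x=\theta h+h'$, where

$$h=(M+E)^{-1}e,\qquad h'=(M+E)^{-1}\frac{(1-\theta)e-v^2}{x}.$$

Inequality (3.4) gives

$$|h_1'|/x_1\lesssim\|h'\|_E\le\|(1-\theta)v^{-1}-v\|\lesssim1+\theta\sqrt n. \tag{3.13}$$

It remains to show that $h_1$ is large. Let $H=e^Th=h^T(M+E)h$. We have $k\le e^Tw\le2k$ and $w^T(M+E)w\lesssim k/X^2$. By the Cauchy–Schwarz inequality,

$$V^2\lesssim\frac{(e^Tw)^2}{w^T(M+E)w}\le H\le\sum_iE_{ii}^{-1}\lesssim V^2.$$

Write $h=\alpha w+\zeta z+\Pi h$. Then $\|\Pi h\|\le\sqrt H\lesssim V$. The restriction of $h$ to the last block also has norm $O(V)$. On that block $w=0$ and $z=1/4$, so $|\zeta|\lesssim V/\sqrt n$. Since $e^Tz\lesssim n$,

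$$\alpha\,e^Tw=H-\zeta e^Tz-e^T\Pi h\ge H-O(V\sqrt n).$$

For large $K_0$ the right-hand side has order $V^2$, and hence $\alpha\gtrsim X^2$. Now

$$h_1=\alpha\sqrt k+\zeta X+(\Pi h)_1.$$

The first term is at least of order $XV$. The other two are $O(XV/\sqrt n+V)$. Both $n$ and $X$ are large when $K_0$ is large, so $h_1/x_1\gtrsim V$.

By (3.2), $\Delta x_1/x_1\le5/3$. Together with (3.13), this gives $\theta V\lesssim1+\theta\sqrt n$. Since $V/\sqrt n\asymp K^{1/4}$, the last term can be absorbed for large $K_0$. Thus $\theta\lesssim1/V$. Q.E.D.

**Starting point**

Finally, we show that (2.2) cannot be dropped from the second case of Theorem 3.4.

**Theorem 3.12** Let $G$ be a connected graph on $n\ge3$ vertices, and let $360/(n-2)<\theta<1$. There is an LCP such that $M$ is symmetric with graph $G$, $\langle M\rangle$ is positive semidefinite, and (2.1) holds with $\rho_p=\rho_d=1$, but the algorithm fails for all sufficiently small $\varepsilon$. That is, it generates a point that is not strictly positive, or it does not terminate.

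*Proof:* Put $m=n-2$ and fix $k$ with $\nu=(1-\theta)^k\le1/4$. Let $L$ be the Laplacian of $G$, and define

$$w=(-4\nu,-8\nu,1,\dots,1),\qquad W=\mathrm{diag}(w),\qquad M_j=jW^{-1}LW^{-1}.$$

The kernel of $M_j$ is spanned by $w$, and $\langle M_j\rangle=j|W|^{-1}L|W|^{-1}$ is positive semidefinite. Take

$$x^*=\frac{\nu}{1-\nu}e_2,\qquad s^*=0,\qquad q=-M_jx^*.$$

Suppose that for every $j$ the algorithm completes $k$ iterations and the next feasibility step with strictly positive points. By (3.2) and (3.3), the points $(x,s)$ and $(x^f,s^f)$ are bounded uniformly in $j$. Pass to a convergent subsequence.

Let $\bar x^+$ be the reference point for $(1-\theta)\nu$. The quadratic form of $M_j$ is bounded at $x-\bar x$ and at $x^f-\bar x^+$. In the limit, both vectors are therefore multiples of $w$. Also $w^Ts=w^T\bar s\le m\nu$.

Write $x=\bar x+tw$. Then

$$x_1=\nu(1-4t),\qquad x_2=2x_1,\qquad x_i=\nu+t\quad(i\ge3).$$

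Since $x_1>0$, we have $t<1/4$. For $i\ge3$ it follows that $x_i<1/2$, and so $s_i\ge6\nu/5$ by (3.1). The inequality $w^Ts\le m\nu$ now gives $s_1+2s_2\ge m/20$. On the other hand,

$$x_1(s_1+2s_2)=x_1s_1+x_2s_2\le\tfrac{10}3\nu.$$

Thus $x_1\le200\nu/(3m)$. After the feasibility step,

$$x_2^f-2x_1^f=\bar x_2^+-2\bar x_1^+=\frac{\theta\nu}{1-\nu}.$$

By (3.2),

$$\theta\nu\le x_2^f\le\tfrac{16}3x_1<\frac{360\nu}m.$$

This contradicts the choice of $\theta$. Q.E.D.

## 4. CONCLUDING REMARKS

For symmetric matrices of a connected type, one frustrated cycle decides whether the update of [6] can be improved by a factor of order $\sqrt n$ or only by a constant. A bound on the condition number gives the intermediate orders, and the order $1/n$ is reached when $K$ is of order $n^2$. The improvement for tridiagonal matrices depends on (2.2), which can always be enforced by increasing $\rho_d$.

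The lower bounds are worst-case statements about fixed updates and the threshold $\tau=1/4$. The failing instance may depend on $\theta$, and we have not optimized the constants.

Three questions remain open here. The first is the classification of sign patterns without signature similarity. The second is the dependence on the condition number for nonsymmetric matrices. The third is whether Lemma 3.2 has a counterpart for $P_*(\kappa)$-matrices.
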